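# Optimal Adaptive SMART Designs that Preserve Binomial Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In a sequential multiple assignment randomized trial (SMART) with a binary outcome, the known optimal first-stage allocation ratios treat each first-stage treatment, with everything that follows it, as one binomial arm. When the second-stage ratio depends on unknown success probabilities, the variance of this arm need not be binomial. For each of the three existing ratios it can be larger by an arbitrary factor. In this work, we ask how strongly the second stage can favor the better treatment without exceeding the binomial variance. We consider rules that are symmetric in the two treatments, continuous in their success probabilities and continuously differentiable away from ties, and impose the variance bound for all success probabilities above a given $a\ge0$. One rule in this class minimizes the failure rate at all parameter values simultaneously. It is the root of an explicit equation involving the complete elliptic integral. With estimated response rates, it makes the asymptotic variance exactly binomial for any fixed number of stages with two-way randomizations. It also gives a bound at every sample size. In particular, a symmetric two-treatment procedure whose number of successes is never overdispersed assigns, on average, less than $8/9$ of its patients to the better treatment.

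## 1 Introduction

A sequential multiple assignment randomized trial (SMART) randomizes a patient at several decision points in order to compare dynamic treatment regimes (DTRs). The M-Bridge study of college drinking is an example (Patrick et al., 2020). Students were randomized to an early or a late preventive intervention. Those who reported heavy drinking were randomized again, to an online coach or a resource email. The success probability of starting early therefore depends on how the non-responders are divided at the second stage.

Adaptive randomization moves this division toward the treatment that is doing better. Cheung et al. (2015) used Q-learning for this purpose, and Norwood et al. (2024) used Thompson sampling. For two-arm trials, Rosenberger et al. (2001) found the ratios that minimize expected failures at a fixed variance of the simple difference, the odds ratio or the relative risk. Ghosh et al. (2024) carried these ratios to SMARTs by backward recursion. They apply a two-arm ratio at the second stage, compute the resulting first-stage success probabilities $p_A$ and $p_B$, and apply the two-arm criterion again.

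The last step assigns the variance $p_A(1-p_A)/n_A$ to the estimate of $p_A$. However, $p_A$ is an average whose weights depend on unknown parameters, and estimating the weights changes the variance. Ghosh et al. account for this in the limiting distribution of their estimated ratio for the simple difference (their Appendix A.4.2), but not in the optimality criterion (their Appendix A.3). This raises a question. *Among the second-stage rules that keep the variance at or below the binomial one, which causes the fewest failures?*

The closest earlier theory takes the target allocation as given. Hu et al. (2006) bounded the variability of procedures with a given target. Hu et al. (2009) attained the bound, and Zhang (2026) and Yagouti et al. (2026) treat several arms. Pin et al. (2025) found inflated type I error under optimal two-arm ratios in finite samples and proposed other targets. The inflation studied here has a different cause and persists in the limit.

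In this work, we fix the variance bound and optimize over the target. The bound becomes a partial differential inequality in the two success probabilities. The main contribution is to prove that it has a greatest solution and to find that solution explicitly. Reading an information bound as a differential inequality goes back to Hodges and Lehmann (1951). The integrals in our solution are known in geometry as periods of the twisted Legendre pencil. Their flat conformal structure (Sasaki and Yoshida, 1989; Malmendier and Schultz, 2024) and the conformally flat metrics of Darboux (1910) suggested Lemma 2, which we prove directly. To our knowledge, the design problem and its solution are new.

Section 2 gives the framework. Section 3 states the criterion and the optimal ratio. Section 4 gives an allocation process for any number of stages, and Section 5 treats the first-stage test. Section 6 gives numerical values and Section 7 a discussion. All proofs are in the Appendix.

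## 2 General Framework

Patients are first randomized to $A$ or $B$. A patient on $A$ responds with probability $\gamma_A$ and then continues with $A'$. A non-responder is randomized to $C$ or $D$. The success probabilities of the three sequences are $p_{AA'}$, $x=p_{AC}$ and $y=p_{AD}$. The branch starting with $B$ has the same form. All these probabilities lie in $(0,1)$. Assignments may depend on earlier data, but given the assignments, a patient's response and outcome do not. We write $n_A,n_{AC},\dots$ for the counts among the first $n$ patients, and put $q=1-p$ and $f(p)=p(1-p)$.

Let $a\in[0,1)$ be a known lower bound for the success probabilities. The choice $a=0$ assumes nothing. A **rule on $(a,1)$** is a continuous function $\rho:(a,1)^2\to(0,1)$ that is continuously differentiable where $x\ne y$ and satisfies $\rho(y,x)=1-\rho(x,y)$. It is the target share of non-responders given $C$, so the allocation ratio is $\tau_{AC}=\rho/(1-\rho)$. Define

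$$
V=\rho x+(1-\rho)y,\qquad S=\frac{V_x^2f(x)}{\rho}+\frac{V_y^2f(y)}{1-\rho}, \tag{1}
$$

where subscripts $x,y$ denote partial derivatives. At ties, $V$ is differentiable with $V_x=V_y=1/2$. The first-stage success probability is

$$p_A=\gamma_Ap_{AA'}+(1-\gamma_A)V(x,y).$$

Let $\hat p_A$ be obtained by substituting sample proportions for $\gamma_A,p_{AA'},x,y$.

**Proposition 1.** *Suppose that the fractions of patients on the treatment sequences converge in probability to positive constants, and that $n_{AC}/(n_{AC}+n_{AD})\to\rho(x,y)$. Then*

$$
\sqrt{n_A}\,(\hat p_A-p_A)\xrightarrow{d}N(0,\phi_A\,p_Aq_A),\qquad 
\phi_A=1+(1-\gamma_A)\frac{S-f(V)}{p_Aq_A}. \tag{2}
$$

*The same holds for $B$, and the two limits are independent. No regular estimator has a smaller asymptotic variance. If $\gamma_A$ is known, the variance is reduced by $f(\gamma_A)(p_{AA'}-V)^2$.*

## 3 Optimal Allocation Criteria

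The reduction for known $\gamma_A$ vanishes when $p_{AA'}=V$. Hence, whether or not $\gamma_A$ is known, the asymptotic variance is at most $p_Aq_A/n_A$ for all parameter values if and only if

$$
S\le f(V)\quad\text{on }(a,1)^2. \tag{3}
$$

We call such a rule **sub-binomial**. Equal allocation is one example. Our criterion is to minimize the non-responders' failure rate $1-V$ subject to (3). For given $n_A$ and $n_B$, doing so in both branches minimizes $n_Aq_A+n_Bq_B$.

The three existing rules have the form $\rho=w(x)/\{w(x)+w(y)\}$. The weight $w(p)$ is $\sqrt p$ for the simple difference, $1/(q\sqrt p)$ for the odds ratio and $\sqrt p/q$ for the relative risk.

**Proposition 2.** *For these three rules,*

$$
S-f(V)=\rho\,(x-V)^2e(x)+(1-\rho)(y-V)^2e(y),
$$

*where $e(p)=(1-9p)/(4p)$ for the simple difference, and $e(p)=(1+p)^2/(4pq)$ for both the odds ratio and the relative risk. Thus the first rule is sub-binomial on $(a,1)$ exactly when $a\ge1/9$, and the other two violate (3) whenever $x\neq y$. For all three, $S/f(V)\to\infty$ as $y\downarrow0$ with $x$ fixed.*

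### 3.1 Optimal Allocation Ratios

Let $K(t)=\int_0^{\pi/2}(1-t\sin^2\theta)^{-1/2}d\theta$ be the complete elliptic integral of the first kind. Put

$$
G_0(t)=K(t),\qquad G_a(t)=K(t)-\frac{K(a)}{K(1-a)}K(1-t)\quad(0<a<1).
$$

**Theorem 1.** *Let $0\le a<1$.*

*(i) For $a<y<x<1$, the equation*

$$
\int_y^v\frac{G_a(t)\,dt}{\sqrt{(x-t)(t-y)(v-t)}}=\int_v^x\frac{G_a(t)\,dt}{\sqrt{(x-t)(t-y)(t-v)}} \tag{4}
$$

*has exactly one root $v=V_a(x,y)$ in $(y,x)$. The function $\rho_a=(V_a-y)/(x-y)$ extends to a smooth rule on $(a,1)$.*

*(ii) The rule $\rho_a$ satisfies $S=f(V)$ everywhere on $(a,1)^2$.*

*(iii) Every sub-binomial rule $\rho$ on $(a,1)$ satisfies $\rho(x,y)\le\rho_a(x,y)$ whenever $x>y$.*

Thus one rule is best at all parameter values. The optimal second-stage ratio is

$$\tau_{AC}^*=\frac{V_a-p_{AD}}{p_{AC}-V_a},$$

with $\tau_{AC}^*=1$ at ties.

**Corollary 1.** *(a) For $1/9<y<x<1$, we have $\rho_{1/9}(x,y)>\sqrt x/(\sqrt x+\sqrt y)$.*

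*(b) For $0<y<x<1$,*

$$
\frac12<\rho_0(x,y)<\lim_{y\downarrow 0}\rho_0(x,y)=\frac{8}{(3+\sqrt{1-x})^2}<\frac89 .
$$

By (a), the square-root rule is strictly improved on the largest range $(a,1)$ where it is sub-binomial. By (b), with no lower bound on the success probabilities, the optimal ratio stays below $8:1$, and this constant is sharp.

Now consider the first stage. Minimizing $n_Aq_A+n_Bq_B$ at a fixed asymptotic variance of a contrast $g(\hat p_A,\hat p_B)$ gives $n_A\propto|\partial g/\partial p_A|\sqrt{\phi_Ap_A}$, by (2) and the Cauchy–Schwarz inequality. For the three contrasts this is

$$
\tau_A^*=\frac{w(p_A)}{w(p_B)}\sqrt{\frac{\phi_A}{\phi_B}}.
$$

The ratios of Ghosh et al. (2024) are the first factor. With $\rho_a$ at the second stage and estimated response rates, $\phi_A=\phi_B=1$, so this factor is exactly optimal.

### 3.2 A Bound for Finite Samples

Suppose that $m$ patients, such as a fixed number of non-responders, are assigned sequentially to $C$ or $D$. The procedure may use past assignments, past outcomes and external randomization in any way. We require only that it be symmetric in the two labels. Let $m_C$ be the number assigned to $C$ and $\bar Y$ the overall proportion of successes.

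**Theorem 2.** *Suppose that $\operatorname{Var}(\bar Y)\le f(E\bar Y)/m$ for all $(x,y)\in(a,1)^2$. Then, for $a<y<x<1$,*

$$E(m_C)\le m\rho_a(x,y),\qquad E(\text{number of failures})\ge m\{1-V_a(x,y)\}.$$

*For $a=0$ the bound is attained in the limit, in the following sense. There is a procedure for which $m_C/m\to\rho_0$ in probability and $\sqrt m(\bar Y-V_0)\xrightarrow{d}N(0,f(V_0))$ at every $(x,y)\in(0,1)^2$.*

The bound requires no target, convergence or smoothness. It applies to symmetric urn designs, Thompson sampling and dynamic programming alike. If such a procedure exceeds the share $\rho_0$ anywhere, its number of successes is overdispersed at some parameter value.

## 4 Adaptive Allocation Process

Part (ii) of Theorem 1 says that two arms with binomial variance combine into one arm with binomial variance. The step can therefore be repeated.

Represent a SMART by a fixed finite binary tree whose root is the first-stage randomization. Every other internal node is a randomization node or a response node. A response node sends a patient to its first child with an unknown probability $\gamma_h\in(0,1)$. Each leaf has an unknown success probability in $(a,1)$. For a non-root node $h$ with children $h',h''$, define

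$$
p_h=\begin{cases}\gamma_hp_{h'}+(1-\gamma_h)p_{h''}&\text{at a response node},\\ V_a(p_{h'},p_{h''})&\text{at a randomization node}.\end{cases} \tag{5}
$$

Assume that each outcome is observed before the next patient enters. Let $n_h$ be the number of patients who have reached $h$. The process is as follows.

1. Estimate each response rate and leaf probability by $(\text{number of events}+1/2)/(n_h+1)$.
2. Compute all $\hat p_h$ by (5), using the share $1/2$ in place of $\rho_a$ if either argument is at most $a$.
3. Send the $k$th patient who reaches a randomization node $h$ to $h'$ with probability $\rho_a(\hat p_{h'},\hat p_{h''})$, with the same convention, truncated to $[1/(k+1),k/(k+1)]$. At the root, any rule on $(0,1)$ may replace $\rho_a$.

**Theorem 3.** *Under this process, the allocation proportion at every randomization node converges almost surely to its target. For every non-root node,*

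$$\sqrt{n_h}\,(\hat p_h-p_h)\xrightarrow{d}N(0,p_hq_h),$$

*and the limits for nodes with disjoint subtrees are independent.*

## 5 Hypothesis Testing

To test $H_0:p_A=p_B$, consider the usual statistic

$$
Z=\frac{\hat p_A-\hat p_B}{\sqrt{\hat p_A\hat q_A/n_A+\hat p_B\hat q_B/n_B}} .
$$

Under the process of Section 4, Theorem 3 gives $Z\xrightarrow{d}N(0,1)$ under $H_0$ for any fixed number of stages.

For a general rule in a two-stage SMART with identical branches, Proposition 1 gives $Z\xrightarrow{d}N(0,\phi_A)$. For example, take $\gamma_A=0.4$ and $(p_{AA'},x,y)=(0.35,0.95,0.05)$ in both branches. A nominal 5% test then has limiting size about 12% under the simple-difference rule and 30% under the odds-ratio rule. Taking $p_{AA'}=V$ and $y\downarrow0$ in Proposition 2 shows that the limiting size can be arbitrarily close to one under each existing rule.

This concerns the first-stage contrast. The comparison of two embedded DTRs in Ghosh et al. (2024) is not affected, since the success probability of a DTR does not depend on the allocation rule.

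## 6 Numerical Study

Table 1 uses pairs of second-stage probabilities from the simulations of Ghosh et al. (2024). The entries come from Proposition 2 and numerical quadrature of (4). They are not simulation results.

**Table 1.** Share given to the better treatment, with $S/f(V)$ in parentheses.

| $(x,y)$ | Simple difference | Odds ratio | Relative risk | $\rho_0$ |
|---|---|---|---|---|
| (0.75, 0.65) | 0.518 (0.98) | 0.566 (1.04) | 0.601 (1.04) | 0.536 (1) |
| (0.95, 0.85) | 0.514 (0.94) | 0.739 (1.28) | 0.760 (1.26) | 0.597 (1) |
| (0.60, 0.15) | 0.667 (0.82) | 0.515 (1.56) | 0.810 (1.33) | 0.587 (1) |
| (0.80, 0.20) | 0.667 (0.56) | 0.667 (2.06) | 0.889 (1.47) | 0.649 (1) |
| (0.90, 0.10) | 0.750 (0.83) | 0.750 (3.87) | 0.964 (1.71) | 0.717 (1) |
| (0.95, 0.05) | 0.813 (2.35) | 0.813 (7.10) | 0.988 (2.00) | 0.765 (1) |

In the first two rows, $\rho_0$ favors the better treatment more than the square-root rule does. In the next three, the square-root rule is more skewed and still satisfies $S\le f(V)$ at those points. By Theorem 1, it must then violate the bound elsewhere, as it does in the last row.

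## 7 Discussion

We have determined the largest share that a second-stage rule can give to the better treatment while keeping binomial precision at the first stage. The resulting rule makes the backward recursion asymptotically exact, and the same function bounds every symmetric procedure without overdispersion at every sample size.

Continuity at ties is essential. Giving a fixed share $0.99$ to the better treatment satisfies $S\le f(V)$ off the diagonal, but makes $V$ non-differentiable on it. Theorem 2 shows that a symmetric procedure whose expected share approaches this one must be overdispersed somewhere.

Constraint (3) is a design choice. One can keep an existing rule and correct the standard error by (2). This restores the level of the test but not any lost precision. Conversely, $\rho_a$ is not claimed to be optimal for the second-stage contrast. We have not shown that the bound of Theorem 2 is attained at a finite $m$. Delayed outcomes and randomizations among three or more treatments remain to be studied.

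## A Appendix: Technical Details

### A.1 Derivation of the Asymptotic Variance of $\hat p_A$

We use the argument of Melfi and Page (2000). Attach an independent Bernoulli sequence to each response node and each leaf, and let the $k$th patient who arrives there use the $k$th term. Since $n_h/n$ tends to a constant $\pi_h>0$, Kolmogorov's maximal inequality shows that the centered sum of the first $n_h$ terms differs by $o_P(\sqrt n)$ from that of the first $\lfloor n\pi_h\rfloor$ terms. Hence the sample proportions are jointly asymptotically normal and independent, with their binomial variances.

Write $\gamma=\gamma_A$ and $r=p_{AA'}$. The delta method gives the limiting variance

$$f(\gamma)(r-V)^2+\gamma f(r)+(1-\gamma)S,$$

where the first term comes from estimating $\gamma$. The law of total variance gives

$$p_Aq_A=f(\gamma)(r-V)^2+\gamma f(r)+(1-\gamma)f(V).$$

Subtraction proves (2).

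The likelihood is a product of Bernoulli terms and a factor free of the parameters. A Taylor expansion and the joint limit above give local asymptotic normality. The information matrix is diagonal, with entry $\pi_h/f(\vartheta_h)$ for the parameter $\vartheta_h$ at node $h$. The variance just computed is the resulting information bound, so the convolution theorem (Hájek, 1970) gives the claim on regular estimators. This proves Proposition 1. ∎

### A.2 Derivation of the Variance for the Three Existing Ratios

Write $(p_1,p_2)=(x,y)$, $(r_1,r_2)=(\rho,1-\rho)$ and $\eta=fw'/w$. Then

$$\frac{\partial V}{\partial p_k}=r_k\Big\{1+(p_k-V)\frac{\eta(p_k)}{f(p_k)}\Big\},\qquad \sum_k r_kf(p_k)=f(V)-\sum_k r_k(p_k-V)^2 .$$

For the three rules, $\eta(p)$ is $(1-p)/2$, $(3p-1)/2$ and $(1+p)/2$. In each case $\eta$ is affine, with slope $\beta$ say. Since $\sum r_k(p_k-V)=0$,

$$S-f(V)=\sum_kr_k(p_k-V)^2\Big\{2\beta-1+\frac{\eta(p_k)^2}{f(p_k)}\Big\}.$$

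This gives the stated functions $e$, whose signs give the claims about (3).

Let $y\downarrow0$. For the simple difference and the relative risk, $V\to x$ and $r_2\asymp\sqrt y$, so $S\asymp y^{-1/2}$. For the odds ratio, $r_2\to1$ and $V\asymp\sqrt y$, so $S$ stays away from zero while $f(V)\to0$. This proves Proposition 2. ∎

### A.3 Derivation of the Second Stage Allocation Ratio

Write $G=G_a$. It is holomorphic in the strip $0<\operatorname{Re}t<1$, and $G>0$ and $G'>0$ on $(a,1)$. Both $K(t)$ and $K(1-t)$ satisfy Legendre's equation, so

$$LG=0,\qquad\text{where } Lg=(fg')'-g/4. \tag{6}$$

For $a<y<v<x<1$, put $(u_1,u_2,u_3)=(x,y,v)$ and $P(t)=\prod_i(t-u_i)$. Fix $c>0$ and define

$$
J_1[g]=\int_y^v\frac{g\,dt}{\sqrt{|P|}},\qquad J_2[g]=\int_v^x\frac{g\,dt}{\sqrt{|P|}},\qquad \Lambda=J_1-cJ_2,
$$

$$\Psi=\Lambda[G],\qquad \Phi=J_1[G]/J_2[G].$$

Thus $\Psi=0$ means $\Phi=c$, and (4) is the case $c=1$.

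Put $\Delta=x-y$ and $v=y+\rho\Delta$. Trigonometric substitution gives

$$
\begin{aligned}
\sqrt\Delta\,J_1[g]&=2\int_0^{\pi/2}\frac{g(y+\rho\Delta\sin^2\theta)}{\sqrt{1-\rho\sin^2\theta}}\,d\theta,\\
\sqrt\Delta\,J_2[g]&=2\int_0^{\pi/2}\frac{g(x-(1-\rho)\Delta\sin^2\theta)}{\sqrt{1-(1-\rho)\sin^2\theta}}\,d\theta .
\end{aligned}\tag{7}
$$

Hence $H(x,y,\rho)=\sqrt\Delta\,\Psi$ extends smoothly to $(a,1)^2\times(0,1)$, with

$$H(p,p,\rho)=2G(p)\{K(\rho)-cK(1-\rho)\}.$$

Let $s_c$ be the unique root of $K(s)=cK(1-s)$. Then $s_1=1/2$, and $s_c>1/2$ for $c>1$. Since $G$ is increasing, (7) also gives

$$
\frac{G(y)}{G(x)}\,\frac{K(\rho)}{K(1-\rho)}<\Phi<\frac{K(\rho)}{K(1-\rho)}. \tag{8}
$$

In particular, $\rho>s_c$ wherever $\Psi=0$.

For holomorphic $g$, each $J_k[g]$ is a constant multiple of $\oint gP^{-1/2}dt$ over a thin loop around its interval, on which $P^{1/2}$ is single-valued. We use these loop integrals to define $\Lambda[g]$ when $g$ has poles at the $u_i$. They allow differentiation under the integral and integration by parts without boundary terms. Writing $\Psi_i=\partial\Psi/\partial u_i$, we have

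$$
\Psi_i=\tfrac12\Lambda\Big[\frac{G}{t-u_i}\Big],\qquad \Psi_{ii}=\tfrac34\Lambda\Big[\frac{G}{(t-u_i)^2}\Big],\qquad 2(u_j-u_i)\Psi_{ij}=\Psi_j-\Psi_i . \tag{9}
$$

The last identity follows by partial fractions. Put $Q_i(t)=P(t)/(t-u_i)$.

**Lemma 1.** *Where $\Psi=0$,*

$$
\begin{aligned}
P'(x)\Psi_x&=\Lambda\big[(t-v)\{(t-y)G'+G/2\}\big],\\
P'(y)\Psi_y&=\Lambda\big[(t-v)\{(t-x)G'+G/2\}\big].
\end{aligned}\tag{10}
$$

*In particular, $\Psi_x<0$ there.*

*Proof.* Since $Q_i$ is a monic quadratic with $Q_i(u_i)=P'(u_i)$,

$$(Q_iP^{-1/2})'=\tfrac12\Big\{t-u_i-\frac{P'(u_i)}{t-u_i}\Big\}P^{-1/2}.$$

Integration by parts gives $P'(u_i)\Psi_i=\Lambda[Q_iG'+(t-u_i)G/2]$. As $\Lambda[G]=0$, we may replace $(t-u_i)G/2$ by $(t-v)G/2$, which gives (10). The first integrand in (10) is negative on $(y,v)$ and positive on $(v,x)$, and $P'(x)>0$. ∎

**Lemma 2.** *The function $N=\sum_if(u_i)P'(u_i)\Psi_i^2$ is constant along every smooth curve in $\{\Psi=0\}$.*

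*Proof.* Let $\{i,j,k\}=\{1,2,3\}$. By (9), the derivative of the $j$th term of $N$ with respect to $u_i$ is

$$f(u_j)(u_j-u_k)\{-\Psi_j^2+\Psi_j(\Psi_j-\Psi_i)\}=-f(u_j)(u_j-u_k)\Psi_i\Psi_j .$$

The $k$th term is similar. Adding the derivative of the $i$th term gives $\partial N/\partial u_i=\Psi_i\,\Lambda[\mu_iG]$, where

$$
\mu_i=\frac{3(fQ_i)(u_i)}{2(t-u_i)^2}+\frac{(fQ_i)'(u_i)}{2(t-u_i)}-\frac{u_j-u_k}{2}\Big\{\frac{f(u_j)}{t-u_j}-\frac{f(u_k)}{t-u_k}\Big\}.
$$

Next put $\ell_i=2P^{1/2}L(Q_iP^{-1/2})$. Two integrations by parts and (6) give $\Lambda[\ell_iG]=0$. Direct differentiation, using $(Q_i')^2-4Q_i=(u_j-u_k)^2$, gives

$$
\ell_i=\frac{3fQ_i}{2(t-u_i)^2}-\frac{(fQ_i)'}{t-u_i}-\frac{(u_j-u_k)^2f}{2Q_i}+f'Q_i'-\frac{Q_i}{2}.
$$

This rational function has the same principal parts as $\mu_i$ at all three roots. Expansion at infinity therefore gives

$$\ell_i-\mu_i=-2t^2+(x+y+v+\tfrac12)\,t+\alpha_i,$$

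where $\alpha_i$ does not depend on $t$. When $\Lambda[G]=0$, it follows that

$$\Lambda[\mu_iG]=\Lambda\big[\{2t^2-(x+y+v+\tfrac12)t\}G\big],$$

which is the same for all $i$. So $\nabla N$ is a multiple of $\nabla\Psi$ on $\{\Psi=0\}$. ∎

**Lemma 3.** *For $a<y<x<1$, the map $v\mapsto\Phi(x,y,v)$ has positive derivative and takes $(y,x)$ onto $(0,\infty)$. For each $c>0$, the root $V(x,y)$ of $\Phi=c$ is smooth and satisfies $V_x>0$ and $S=f(V)$. Its share $\rho=(V-y)/\Delta$ extends smoothly across the diagonal, where it equals $s_c$.*

*Proof. Step 1: the limit of $N$ at the diagonal.* We have

$$P'(x)=(1-\rho)\Delta^2,\qquad P'(y)=\rho\Delta^2,\qquad P'(v)=-\rho(1-\rho)\Delta^2,$$

and $\Psi_v=\Delta^{-3/2}H_\rho$. Near a zero of $\Psi$ with $\Psi_v\ne0$, the zero set is a graph $v=V(x,y)$. On it $\Psi_x=-V_x\Psi_v$ and $\Psi_y=-V_y\Psi_v$, so

$$N=\rho(1-\rho)H_\rho^2\,\{S-f(V)\}/\Delta. \tag{11}$$

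Since $H_\rho(p,p,s_c)>0$, the zeros of $H$ near $(p,p,s_c)$ form a smooth graph $\rho(x,y)$. This function is constant on the diagonal, so $\rho_x+\rho_y=O(\Delta)$. Using $V_x=\rho+\Delta\rho_x$ and $V_y=1-\rho+\Delta\rho_y$,

$$S=\rho f(x)+(1-\rho)f(y)+2\Delta\{\rho_xf(x)+\rho_yf(y)\}+O(\Delta^2)=f(V)+O(\Delta^2).$$

By (11), $N\to0$ as a zero of $\Psi$ approaches $(p,p,s_c)$ in the coordinates $(x,y,\rho)$.

*Step 2: the smallest root.* Fix $y<x_0$. By (8), $\Phi(x_0,y,v)$ tends to $0$ as $v\downarrow y$ and to $\infty$ as $v\uparrow x_0$. Let $v_1$ be the smallest root of $\Phi(x_0,y,\cdot)=c$.

For $y<v\le v_1$ we have $\Phi(x_0,y,v)\le c$, while $\Phi(x,y,v)\to\infty$ as $x\downarrow v$. By Lemma 1, $\Psi(\cdot,y,v)$ has exactly one zero $x(v)$ in $(v,x_0]$. It is smooth in $v$, and $x(v_1)=x_0$. Along this curve $\rho>s_c$, so $x(v)\to y$ as $v\downarrow y$. Then (8) gives $\rho\to s_c$.

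Lemma 2 and Step 1 now give $N(x_0,y,v_1)=0$. The $x$ term of $N$ is positive by Lemma 1 and the $y$ term is nonnegative, so $\Psi_v\ne0$. As $v_1$ is the smallest root, $\Phi_v>0$ there.

*Step 3: uniqueness.* Step 2 holds for every $c>0$. Suppose that $v'<v''$ and $\Phi(x_0,y,v')\ge\Phi(x_0,y,v'')$. Then the maximum over $(y,v'']$ is first attained at an interior point, where $\Phi_v=0$. This contradicts Step 2. So $\Phi$ is strictly increasing in $v$, and every root is the smallest one.

Hence $N=0$ and $\Psi_v>0$ on the whole zero set. Now (11) gives $S=f(V)$, and Lemma 1 gives $V_x>0$. By uniqueness, the local graphs of Step 1 provide the extension across the diagonal. ∎

For $c=1$, (7) gives $H(y,x,1-\rho)=-H(x,y,\rho)$, so the smooth extension is the symmetric one. This proves parts (i) and (ii) of Theorem 1.

### A.4 Derivation of the Optimality of the Ratio

We compare a given rule with the solutions of Lemma 3 along their characteristic curves. The next lemma keeps those curves inside the parameter region.

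**Lemma 4.** *Let $0<b<1$ and $c>0$, and let $V$ be the root in Lemma 3 for $G=G_b$. For each $x_1\in(b,1)$ there is $y_1\in(b,x_1)$ such that $V_y<0$ whenever $x_1\le x<1$ and $b<y\le y_1$.*

*Proof.* At a point where $V_y=0$ we have $\rho_y=-(1-\rho)/\Delta<0$. Differentiating $S=f(V)$ with respect to $y$ at that point gives

$$V_{xy}=V_x\rho_y/(2\rho)<0.$$

So, for fixed $y$, once $V_y$ is negative it stays negative as $x$ increases. It is therefore enough to prove that $V_y<0$, or equivalently $\Psi_y>0$, when $x-b$ and $(y-b)/(x-b)$ are both sufficiently small.

Suppose not. Take a sequence along which both quantities tend to zero and $\Psi_y\le0$. Since $G(b)=0<G'(b)$,

$$\frac{G(y+\Delta z)}{G'(b)\Delta}\to z\quad\text{in }C^1[0,1].$$

We have $\rho>s_c$. Also $\rho$ cannot approach $1$: after division by $G'(b)\Delta$, the first integral in (7) would diverge by Fatou's lemma while the second stays bounded. So along a subsequence $\rho\to s\in(0,1)$.

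Let $\Lambda^0$ be the functional $\Lambda$ for the cubic $P_0(z)=z(z-s)(z-1)$. The equation $\Psi=0$ gives $\Lambda^0[z]=0$ in the limit. The second identity in (10) gives

$$\frac{P'(y)\Psi_y}{G'(b)\Delta^{3/2}}\to\Lambda^0\big[(z-s)(\tfrac32z-1)\big].$$

Now $(z-s)(\frac32z-1)=\frac12P_0'(z)+\frac s2(1-z)$. Also $\Lambda^0[P_0']=0$, because $P_0$ vanishes at the ends of both intervals. Using $\Lambda^0[z]=0$, the limit equals $\frac12\Lambda^0[s-z]$, which is positive. This is a contradiction. ∎

*Proof of Theorem 1(iii).* Let $\tilde\rho$ be sub-binomial on $(a,1)$, and put $W=\tilde\rho x+(1-\tilde\rho)y$. Fix $a<b<y_0<x_0<1$ and $c>1$. Let $V$ and $\rho$ be given by Lemma 3 for $G_b$ and $c$. Starting from $(x_0,y_0)$, solve

$$\dot x=-\frac{f(x)V_x}{\rho},\qquad \dot y=-\frac{f(y)V_y}{1-\rho}$$

on its maximal time interval $[0,T)$ in $\mathcal D=\{b<y\le x<1\}$. The vector field is smooth across the diagonal and equals $-f(x)(1,1)$ on it. By uniqueness of solutions, the path never meets the diagonal.

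Along the path, $x$ decreases and $\dot V=-S=-f(V)$. Since $b<V<x_0$, we must have $T<\infty$. If $x$ had a limit $x_1>b$, Lemma 4 would give $y\ge\min(y_0,y_1)$ throughout. The path would then stay in a compact subset of $\mathcal D$, contradicting $T<\infty$. Hence $(x,y)\to(b,b)$.

As $b>a$, continuity gives $\tilde\rho\to1/2$ along the path, whereas $\rho>s_c>1/2$. Thus

$$W<V\quad\text{at times close to }T. \tag{12}$$

At each time, define for $y<\omega<x$

$$
\Gamma(\omega)=\Big[f(\omega)\Big\{\frac{\omega-y}{x-y}\,\frac{\dot x^2}{f(x)}+\frac{x-\omega}{x-y}\,\frac{\dot y^2}{f(y)}\Big\}\Big]^{1/2}.
$$

The Cauchy–Schwarz inequality and (3) give $\dot W\ge-\Gamma(W)$. Substitution gives $\Gamma(V)=f(V)$, so $\dot V=-\Gamma(V)$. Since $\dot x\ne0$, the function $\Gamma$ is smooth in time and $\omega$. On each compact time interval there is therefore a constant $M$ with

$$\dot W-\dot V\ge-M|W-V|.$$

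If $W>V$ at time zero, Gronwall's inequality keeps $W>V$ on $[0,T)$, contrary to (12).

So $W(x_0,y_0)\le V(x_0,y_0)$. Equivalently, $\Phi(x_0,y_0,W(x_0,y_0))\le c$, where $\Phi$ is formed from $G_b$. Let $c\downarrow1$ and $b\downarrow a$. Then $G_b\to G_a$ uniformly on $[y_0,x_0]$, including when $a=0$, because $K(1-b)\to\infty$. The inequality therefore holds for $G_a$ with $c=1$. By Lemma 3, $W(x_0,y_0)\le V_a(x_0,y_0)$. ∎

### A.5 Derivation of the Bounds in Corollary 1

(a) The weak inequality follows from Proposition 2 and Theorem 1(iii). If equality held at a point with $x>y$, the two functions $V$ would have the same value and gradient there, and hence the same $S$. But $S<f(V)$ for the square-root rule, while $S=f(V)$ for $\rho_{1/9}$.

(b) The lower bound follows from (8). For the upper bound we first show that $\rho_0$ decreases in $y$.

The function $K$ is an integral of log-convex functions, so $\kappa=K'/K>0$ is increasing. Hence $K(tz)/K(t)$ decreases in $t$ for $0<z<1$. Integrating (6) gives

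$$(1-t)\kappa(t)=\frac14\int_0^1\frac{K(tz)}{K(t)}\,dz,$$

which is therefore decreasing. Multiplying by $(x-t)/(1-t)$ shows that $(x-t)\kappa(t)$ is strictly decreasing on $(0,x)$.

By (7), at fixed $x$ and $\rho$, the derivative $\partial_y\log\Phi$ is a weighted mean of $(x-t)\kappa(t)/\Delta$ over $(y,v)$ minus a weighted mean of the same function over $(v,x)$. It is thus positive, and $\rho_0$ strictly decreases in $y$.

By (8), the limit of $\rho_0$ as $y\downarrow0$ is less than $1$. Since $K$ is holomorphic and positive at $0$, the function $\Psi$ is smooth at $y=0$ and Lemma 1 holds there. At the limiting root, $N=0$ by continuity, so $\Psi_v\ne0$. Hence $V=V_0$ extends smoothly to $y=0$. There $\rho=V/x$, and $S=f(V)$ becomes

$$\frac{V_x}{V\sqrt{1-V}}=\frac{1}{x\sqrt{1-x}}.$$

Put $\chi(u)=(1-\sqrt{1-u})/(1+\sqrt{1-u})$. The equation says that $\chi(V)/\chi(x)$ is constant. By (8), $V/x\to1/2$ as $x\downarrow0$, so the constant is $1/2$. Inverting with $u=4\chi/(1+\chi)^2$ gives $V/x=8/(3+\sqrt{1-x})^2$. ∎

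### A.6 Derivation of the Finite Sample Bound

Let $m_D=m-m_C$, and let $k_C,k_D$ be the numbers of successes. The probability of a sequence of assignments and outcomes is

$$x^{k_C}(1-x)^{m_C-k_C}\,y^{k_D}(1-y)^{m_D-k_D}$$

times a factor free of $(x,y)$. Hence $\rho=E(m_C)/m$ is a polynomial. It satisfies the symmetry condition, and so equals $1/2$ at ties. The set of possible sequences does not depend on $(x,y)$, so $0<\rho<1$. Thus $\rho$ is a rule.

Since $Ek_C=xEm_C$ and $Ek_D=yEm_D$, we have $E\bar Y=V$. For the same reason, the Fisher information matrix is

$$m\operatorname{diag}\{\rho/f(x),\,(1-\rho)/f(y)\}.$$

The Cramér–Rao inequality gives $S\le m\operatorname{Var}(\bar Y)\le f(V)$. So $\rho$ is sub-binomial, and Theorem 1(iii) gives both bounds.

For the last claim, use the efficient randomized-adaptive design of Hu et al. (2009, Section 3) with target $\rho_0$. For binary outcomes and a continuous target with values in $(0,1)$ that is twice differentiable at the true parameter, they prove that $m_C/m$ converges to the target and that $m_C-m\hat\rho=o_P(\sqrt m)$. Here $\hat\rho$ is the target evaluated at the current estimates $(\hat x,\hat y)$. It follows that $\bar Y=V_0(\hat x,\hat y)+o_P(m^{-1/2})$. By the argument of A.1, its limiting variance is $S=f(V_0)$. This proves Theorem 2. ∎

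### A.7 Derivation of the Asymptotic Variance for Any Number of Stages

Suppose a randomization node is visited infinitely often. Its $k$th visitor goes to each child with conditional probability at least $1/(k+1)$. By the conditional Borel–Cantelli lemma, both children are visited infinitely often. The same holds at a response node. So every node is visited infinitely often, and all estimated response rates and leaf probabilities are strongly consistent.

All true values $p_h$ lie in $(a,1)$. By continuity, every $\hat p_h$ and every randomization probability converges to its target. The martingale strong law gives the convergence of the allocation proportions. Hence $n_h/n\to\pi_h>0$, and the joint normal limit of A.1 applies. The smoothing of the estimates changes them by only $O(1/n)$.

We now use induction from the leaves, where the claim holds. Suppose it holds for the children $h',h''$ of $h$. Their estimates depend on disjoint sets of sample proportions and so are asymptotically independent.

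At a response node, the delta method gives the limiting variance

$$f(\gamma_h)(p_{h'}-p_{h''})^2+\gamma_hf(p_{h'})+(1-\gamma_h)f(p_{h''})=f(p_h).$$

At a randomization node, $n_{h'}/n_h\to\rho_a(p_{h'},p_{h''})$, so the delta method gives $S(p_{h'},p_{h''})$. This equals $f(p_h)$ by Theorem 1(ii). Independence for disjoint subtrees holds for the same reason as for siblings. This proves Theorem 3. ∎
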